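\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{Adversarial examples without hardness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the intractability of robust classification be proved rather than assumed? Suppose that the data come from an efficient generative model. Then a lower bound for ordinary classification would separate $\cl P$ from $\cl{NP}$. We show that robust classification with $k\ge3$ classes faces no such barrier, because it is complete for nondeterministic exponential time.

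We construct linearly separable tasks on which some classifier has robust accuracy $1/2-\eps$. Yet no polynomial-size circuit beats the constant classifier by $\eps$, even at a radius smaller by a factor $\sqrt2-\eps$, unless $\cl{NEXP}\subset\cl{P/poly}$. No efficient learner does so unless $\cl{NEXP}=\cl{BPP}$. Both assumptions are necessary, and the constants $3$, $1/2$ and $\sqrt2$ are the thresholds at which polynomial-space algorithms take over. We then remove the assumptions altogether. There is an explicit, efficiently samplable task in dimension $d$ on which robust accuracy $1/8-\eps$ is attainable, while every deterministic algorithm running in time $2^{d^{c}}$ has robust accuracy at most $1/k+\eps$ in infinitely many dimensions.
\end{abstract}

\section{Introduction}

A classifier has to guess the label of a random example. A robust classifier has to keep guessing correctly after the example has been moved by an adversary. With $k$ equally likely classes $D_1,\dots,D_k$ and Euclidean perturbations of size $\rho$, the figure of merit is the \emph{robust accuracy}
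\[
\acc_\rho(f)=\frac1k\sum_{i=1}^k\Pr_{X\sim D_i}\bigl(f(y)=i\text{ whenever }\|y-X\|\le\rho\bigr).
\]
We write $\opt_\rho$ for its largest possible value. A constant classifier scores $1/k$.

Bubeck, Price and Razenshteyn \cite{BPR} asked why trained classifiers score so poorly. They weighed four explanations, which we paraphrase:
\begin{enumerate}
\item The optimum itself is low.
\item There are too few samples to approach the optimum.
\item Approaching the optimum takes too much computation.
\item An efficient method exists and awaits discovery.
\end{enumerate}
Following \cite{BLPR,DNV}, we count the cost of evaluating the classifier, as well as that of training it, under the third explanation.

The second explanation is ruled out in \cite{BPR} for data produced by a small generative model. The third is supported there by a statistical query lower bound. The authors ask where robust learning stands among the known forms of computational hardness.

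For ordinary classification of such data, some hardness assumption is unavoidable. If $\cl P=\cl{NP}$, then likelihoods under a generative model can be approximated efficiently \cite{Sto}, and so can the Bayes classifier. One might expect the same for robust classification.

Our primary result is that this expectation is wrong. With three or more classes, approaching the optimal robust accuracy is as hard as $\cl{NEXP}$. This is so far above $\cl P$ that the third explanation can be established \emph{unconditionally}, against all deterministic algorithms. Our secondary result consists of matching algorithms, which show that the assumptions and constants in the $\cl{NEXP}$-hardness theorem are the right ones.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} describes the model and states the lower bounds informally, and Section~\ref{sec:overview} sketches the proofs. The algorithms are in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

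\subsection{Related work on adversarial examples}\label{sec:related}

To our knowledge, every earlier superpolynomial lower bound for robust classification restricts the algorithm, or assumes at least $\cl P\ne\cl{NP}$, or uses data that cannot be sampled efficiently.

The lower bound of \cite{BPR} is of the first kind. Bubeck, Lee, Price and Razenshteyn \cite{BLPR} replaced statistical queries by a cryptographic assumption, which Degwekar, Nakkiran and Vaikuntanathan \cite{DNV} weakened to the existence of one-way functions. The latter paper also has an unconditional example. It is built from a function that is hard on average, and the sampler has to evaluate that function, so the hardness is already present in the data. Hardness of training a prescribed type of model, such as a quadratic threshold function \cite{ADV}, is also of the second kind. The tasks of \cite{BPR,BLPR,DNV} have two classes and a nearly perfect robust classifier. Theorem~\ref{thm:space} below shows that either feature puts an efficiently samplable task within reach of polynomial space.

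Work on the first explanation has identified $\opt_\rho$ with familiar optimization problems. For two classes it is an optimal transport cost \cite{BCM}. On a finite data set it is the size of a largest set of examples without conflicts, which is a vertex cover problem \cite{YRWC}. For classifiers with random outputs it becomes a linear program \cite{GJK,Dai}. We use this dictionary throughout.

On the complexity side, succinct versions of $\cl{NP}$-complete graph problems are typically $\cl{NEXP}$-complete \cite{PY86}. The optimal inapproximability of vertex cover, long known under the unique games conjecture \cite{KR}, was recently proved in \cite{OAI}. Lemma~\ref{lem:graph} is a succinct, bounded-degree version of that theorem. It does not follow from the statement in \cite{OAI}, so we prove it in full. We claim no originality for its main devices (a game for each pair of blocks, a supremum norm, an odd Lipschitz function decoded through its gradient), which to our knowledge come from that work.

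\subsection{The model}\label{sec:model}

The classes are produced by a Boolean circuit of polynomial size from uniform random bits. This is a discrete counterpart of the generative models of \cite{BPR}, and it ensures that polynomially many samples suffice for robust learning. We place no restriction on the form of the classifier.

\begin{theorem}[informal]\label{thm:inf1}
For every $k\ge3$ and $\eps>0$ there are efficiently samplable tasks with $k$ classes, supported on the vertices of a cube in $\R^d$, and a radius $\rho=\Theta(\sqrt d)$, such that:
\begin{itemize}
\item a fixed linear classifier makes no error on unperturbed data;
\item some classifier has robust accuracy $1/2-\eps$ at radius $(\sqrt2-\eps)\rho$;
\item robust accuracy $1/k+\eps$ at radius $\rho$ is out of reach for polynomial-size circuits unless $\cl{NEXP}\subset\cl{P/poly}$, and for polynomial-time learners unless $\cl{NEXP}=\cl{BPP}$.
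\end{itemize}
Conversely, the first collapse gives every efficiently samplable task a small optimally robust circuit, and the second gives an efficient, nearly optimal learner.
\end{theorem}

The adversary needed here is weak. It runs in polynomial time, does not look at the classifier, and submits a constant number of perturbed copies of the example. Note also that $\cl{NEXP}\ne\cl{BPP}$ \emph{follows} from $\cl P=\cl{NP}$, by the time hierarchy theorem. So robust learning is intractable even in a world where all of $\cl{NP}$ is easy.

\begin{theorem}[informal]\label{thm:inf2}
For every $k\ge3$ and $\eps>0$ there is an explicit, efficiently samplable, linearly separable task on which robust accuracy $1/8-\eps$ is attainable, and on which no deterministic algorithm running in time $2^{d^c}$ attains more than $1/k+\eps$. Here $c>0$ depends on $k$ and $\eps$. No conjecture is assumed.
\end{theorem}

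With a thousand classes, for instance, robust accuracy $12\%$ is possible, and every such algorithm stays below $0.2\%$.

These theorems concern tasks on which even the best classifier errs on a constant fraction of the examples. Diluting the tasks of Theorem~\ref{thm:inf1} with easy examples makes that fraction small, and efficient classifiers then have nearly $2-2/k$ times the optimal robust error. An unconditional bound with a larger factor would separate $\cl P$ from $\cl{PSPACE}$. Likewise, extending Theorem~\ref{thm:inf2} to randomized learners would separate $\cl{NEXP}$ from $\cl{BPP}$.

\subsection{Overview of proofs}\label{sec:overview}

Two examples conflict if they are close and have different labels. An optimal robust classifier amounts to a largest independent set in the graph of conflicts, which has exponential size. The polynomial-space algorithms solve a linear relaxation of this problem by a parallel method and then round.

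For the lower bound we start from an exponentially large graph whose largest independent set has density either almost $1/2$ or almost $0$. The difficulty is that Euclidean space of polynomial dimension has far too few distance graphs to contain an arbitrary one. We therefore represent each labeled vertex by a \emph{cloud}, the uniform distribution on a coset of a linear code. The short vectors joining two cosets encode proofs that the vertices are adjacent. A classifier could still hope to be robust on half of every cloud. We exclude this by making adjacent clouds conflict in an expanding manner.

The unconditional theorem does not follow from the time hierarchy theorem. Measuring the accuracy of a classifier deterministically takes longer than the computation encoded in the task. Instead we stack many tasks of growing complexity. Each one simulates the classifier on the earlier ones, and closes off the part of the space in which the classifier has been doing well.

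\section{Definitions}

The number of classes $k$ is a constant, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. Constants and polynomials may depend on $k$ and on the accuracy parameters.

\begin{definition}
A \emph{task of size $S$} is given by a Boolean circuit of size at most $S$, its \emph{generator}. The generator maps a label $i\in[k]$ and uniform random bits to a point $X\in[-S,S]^d$ with even integer coordinates, where $d\le S$. The law of $X$ is $D_i$, and $(X,i)$ is an \emph{example}. A \emph{classifier} is a map from the integer points of $[-S,S]^d$ to $[k]$. In the definition of $\acc_\rho$, the point $y$ ranges over these integer points.
\end{definition}

A task is \emph{linearly separable} if the label of every example is the unique maximizer of $k$ fixed linear functions.

\begin{definition}
An \emph{efficient learner} receives $S$, $\rho$ and independent examples. It runs in randomized time $\poly(S)$ and outputs a circuit, which must meet the stated guarantee with probability at least $2/3$.
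\end{definition}

\begin{definition}
Examples $(x,i)$ and $(x',j)$ \emph{conflict} at radius $\rho$ if $i\neq j$ and $\|x-x'\|\le2\rho$.
\end{definition}

\begin{remark}\label{rem:conflict}
The optimum $\opt_\rho$ is the largest probability of a conflict-free set of examples. Indeed, the midpoint of a conflicting pair is an integer point within $\rho$ of both, so no classifier is robust on both. Conversely, given a conflict-free set, label each $y$ like any member within distance $\rho$ of $y$, if there is one. This rule is unambiguous on all of $\R^d$. In particular, allowing real perturbations leaves $\opt_\rho$ unchanged and preserves our lower bounds. On integer points only $\lfloor\rho^2\rfloor$ matters, so radii have short descriptions.
\end{remark}

\section{Robust classification with few samples or little memory}\label{sec:upper}

\subsection{Robust empirical risk minimization}

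There are $2^{\poly(S)}$ tasks of size $S$. Fix an optimal classifier for each. By Hoeffding's inequality and a union bound, the one with the best empirical robust accuracy on $\poly(S)/\eps^2$ examples is within $\eps$ of optimal with high probability. This is the argument of \cite[Section 3]{BPR}. Under a sufficiently strong collapse it can be made efficient.

\begin{theorem}\label{thm:collapse}
If $\cl{NEXP}\subset\cl{P/poly}$, then for every task of size $S$ and every $\rho$, some circuit of size $\poly(S)$ attains $\opt_\rho$. If $\cl{NEXP}=\cl{BPP}$, then for every $\eps>0$ an efficient learner attains $\opt_\rho-\eps$ on all tasks.
\end{theorem}

\begin{proof}
The easy witness lemma \cite{IKW,Wil} states the following. If $\cl{NEXP}\subset\cl{P/poly}$, then for every exponential-time verifier, every accepted input has a witness that is the truth table of a polynomial-size circuit. Apply it to the verifier whose input is a generator, a radius and a threshold, and whose witness is the table of a classifier with robust accuracy at least the threshold. Taking the threshold to be $\opt_\rho$ gives the first claim.

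If $\cl{NEXP}=\cl{BPP}$, then the first claim applies, since $\cl{BPP}\subset\cl{P/poly}$. It therefore suffices to maximize the empirical robust accuracy over circuits of size $\poly(S)$. This search problem lies in the polynomial hierarchy, which is now contained in $\cl{BPP}$.
\end{proof}

\subsection{Classifiers computable in polynomial space}

A \emph{polynomial-space classifier} is a single deterministic algorithm that receives a generator, a radius and a point, and outputs a label using space $\poly(S)$.

\begin{theorem}\label{thm:space}
\begin{enumerate}
\item For every $k\ge2$ and $\eps>0$ there is a polynomial-space classifier $f$ with
\[
1-\acc_\rho(f)\le(2-2/k)(1-\opt_\rho)+\eps .
\]
\item For every $\lambda>\sqrt2$ and $\alpha>0$ there is $\alpha'>0$, independent of $k$, such that a polynomial-space classifier has $\acc_\rho\ge\alpha'$ whenever $\opt_{\lambda\rho}\ge\alpha$.
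\end{enumerate}
\end{theorem}

Polynomial space is thus nearly optimal for two classes. It beats the constant classifier as soon as $\opt_\rho$ is bounded above $1/2$. For large $k$ it also does so when the radius is relaxed by a factor larger than $\sqrt2$.

\begin{proof}
Index the examples by the equally likely pairs $v$ consisting of a label and a seed. Consider the program that maximizes the mean of $a_v\ge0$, subject to $\sum_{v\in K}a_v\le1$ for every set $K$ of pairwise conflicting examples. Such a set has at most $k$ elements, so this is a packing program of size $2^{O(S)}$. By Remark~\ref{rem:conflict} its value is at least the optimal robust accuracy.

A feasible solution of a packing program within any fixed factor $1-\eps'$ of the optimum can be computed in $\cl{NC}$ \cite{LN}, hence in space polylogarithmic in the size of the program. So each $a_v$ of one such solution is computable in space $\poly(S)$. It remains to round $a$ to a conflict-free set and to apply the rule of Remark~\ref{rem:conflict}.

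For the first claim we use the classical factor for vertex cover in $k$-colored graphs \cite{Hoc}. Choose a label $i$ and $\theta\in(0,1/2)$ uniformly. Keep the examples with label $i$ and $a_v>\theta$, and the other examples with $a_v>1-\theta$. No conflict remains. Put $b=1-a_v$. The example $v$ is discarded with probability $(2-2/k)b$ if $b\le1/2$, and with probability $1-1/k+(2b-1)/k\le(2-2/k)b$ otherwise. The best pair $(i,\theta)$ can be found in polynomial space, since only the position of $\theta$ relative to the numbers $a_v$ and $1-a_v$ matters.

For the second claim solve the program at radius $\lambda\rho$, with mean at least $\alpha/2$. Call $v$ heavy if $a_v\ge\alpha/4$. At least an $\alpha/4$ fraction of the examples is heavy. Fix a heavy $v$. Among the heavy examples that conflict with $v$ at radius $\rho$, choose one of each label that occurs. At most $4/\alpha$ of the chosen points can be pairwise within $2\lambda\rho$. If $m\ge2$ of them are pairwise more than $2\lambda\rho$ apart, then
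\[
m(m-1)(2\lambda\rho)^2<\sum_{a,b}\|x_a-x_b\|^2\le2m^2(2\rho)^2,
\]
because they lie in a ball of radius $2\rho$. Hence $m<\lambda^2/(\lambda^2-2)$. By Ramsey's theorem, at most $R=R(\lambda,\alpha)$ labels occur.

Now order the labels at random. Keep a heavy example if its label precedes those of all heavy examples that conflict with it at radius $\rho$. The kept set is conflict-free and has expected probability at least $\alpha/(4R+4)$. We use the best of the $k!$ orders.
\end{proof}

\section{Lower bounds for arbitrary classifiers}\label{sec:lower}

An \emph{attack of radius $\rho$} is a randomized polynomial-time procedure that maps an example $(x,i)$ to a list of $O(1)$ integer points within distance $\rho$ of $x$. A classifier \emph{survives} if it outputs $i$ on all of them. Its survival probability on a random example is at least $\acc_\rho$. All of our lower bounds come from the following reduction.

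\begin{theorem}\label{thm:main}
Let $k\ge3$, $0<\eps\le1/20$ and $L\in\cl{NEXP}$. There is a rational $\kappa\in(0,1/2)$ and a polynomial-time map from strings $w$ to tasks with the following properties, where $\rho=\sqrt{\kappa d}$.
\begin{itemize}
\item The task is linearly separable and supported on $\{0,2\}^d$, and $d$ is a power of two.
\item If $w\in L$, then $\opt_{(\sqrt2-\eps)\rho}\ge1/2-\eps$.
\item There is an attack of radius $\rho$, computed from $w$, such that if $w\notin L$, then every classifier survives with probability at most $1/k+\eps$.
\end{itemize}
\end{theorem}

In particular, estimating $\opt_\rho$ from the generator is $\cl{NEXP}$-hard. By averaging, the last item also holds for classifiers that toss coins.

To state the consequences, call a task and a radius \emph{promising} if the task is linearly separable and $\opt_{(\sqrt2-\eps)\rho}\ge1/2-\eps$.

\begin{theorem}\label{thm:equiv}
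Let $k\ge3$ and $0<\eps\le1/20$.
\begin{enumerate}
\item Circuits of size $\poly(S)$ attain $\acc_\rho\ge1/k+\eps$ on all promising tasks if and only if $\cl{NEXP}\subset\cl{P/poly}$.
\item An efficient learner attains $\acc_\rho\ge1/k+\eps$ on all promising tasks if and only if $\cl{NEXP}=\cl{BPP}$. The same holds if the learner is given the generator.
\end{enumerate}
\end{theorem}

\begin{proof}
The ``if'' parts follow from Theorem~\ref{thm:collapse}, since $1/2-2\eps\ge1/k+\eps$. For the converses, apply Theorem~\ref{thm:main} with $\eps/2$ to any $L\in\cl{NEXP}$.

In the first case, $w\in L$ exactly when some small circuit survives with probability at least $1/k+\eps$, while for $w\notin L$ no circuit exceeds $1/k+\eps/2$. Survival probabilities can be estimated by sampling, so $L\in\cl{MA}$. It is shown in \cite{IKW} that $\cl{NEXP}=\cl{MA}$ is equivalent to $\cl{NEXP}\subset\cl{P/poly}$. In the second case we obtain the circuit by running the learner with a clock, so $L\in\cl{BPP}$.
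\end{proof}

\begin{theorem}\label{thm:uncond}
Let $k\ge3$ and $\eps>0$. There is $c>0$ and a polynomial-time algorithm that maps $1^n$ to a task in dimension $d=n^{\Theta(1)}$ and a radius $\rho=\Theta(\sqrt d)$, such that:
\begin{itemize}
\item for all large $n$, the task is linearly separable, its coordinates are bounded by a constant, and $\opt_{(1+c)\rho}\ge1/8-\eps$;
\item every deterministic algorithm $f(1^n,y)$ running in time $2^{d^c}$ has $\acc_\rho(f)\le1/k+\eps$ for infinitely many $n$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:main} in the next two subsections, and deduce Theorem~\ref{thm:uncond} in Section~\ref{sec:uncond}.

\subsection{Hard family of distributions}

The construction has two ingredients. Their proofs are in Appendices~\ref{app:clouds} and~\ref{app:graph}. Graphs may have loops, and an independent set contains no looped vertex.

\begin{lemma}\label{lem:graph}
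Let $L\in\cl{NEXP}$ and let $\eta\in(0,1/2)$ be rational. Each string $w$ determines a graph $G$ of bounded degree, whose vertices are strings of length $n=\poly(|w|)$, and a distribution $\mu$ on its vertices, such that:
\begin{itemize}
\item given $w$, one can sample from $\mu$ and list the neighbors of a vertex in polynomial time;
\item if $w\in L$, then some independent set has measure at least $1/2-\eta$;
\item if $w\notin L$, then every independent set has measure less than $\eta$.
\end{itemize}
\end{lemma}

The second lemma realizes such a graph geometrically. Let $\delta(y,y')$ denote the fraction of coordinates in which $y$ and $y'$ differ.

\begin{lemma}\label{lem:clouds}
Let $\eta\le1/8$ be a negative power of two, and let $\kappa=\eta(1+6\eta)/2$. There is $\beta=\beta(\eta)>0$ such that the following holds for every graph on $n$-bit strings whose adjacency is given by a circuit of size $\poly(n)$. Each vertex $u$ and label $i\in[k]$ has an efficiently samplable distribution $Y(u,i)$ on $\{0,2\}^d$, where $d=\poly(n)$ is a power of two, with these properties.
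\begin{enumerate}
\item A sample determines $u$ efficiently, and $k$ fixed coordinates of it are twice the indicator vector of~$i$.
\item If $i\ne j$ and $u,v$ are not adjacent, then $\delta(y,y')>\eta(1-4\eta)$ for all $y,y'$ in the supports of $Y(u,i)$ and $Y(v,j)$.
\item If $i\ne j$ and $u,v$ are adjacent, then $Y(u,i)$ and $Y(v,j)$ have a coupling $(y,y')$ in which either point can be sampled efficiently given the other. It satisfies $\Pr(\delta(y,y')>\kappa)\le\beta/4$, and
\[
\Pr(y\in A,\ y'\in A')\ge\beta\qquad\text{whenever }\Pr(y\in A)\ge\eta\text{ and }\Pr(y'\in A')\ge\eta .
\]
\end{enumerate}
\end{lemma}

Choose $\eta$ so small that $k\eta\le\eps$ and $\eta(1-4\eta)\ge(\sqrt2-\eps)^2\kappa$. The class $D_i$ is defined by drawing $u\sim\mu$ and then a point from the cloud $Y(u,i)$. By property~1 the task is linearly separable.

For points of $\{0,2\}^d$ we have $\|y-y'\|=2\sqrt{\delta(y,y')d}$. So if $I$ is independent, property~2 shows that the examples in the clouds $Y(u,i)$, for $u\in I$ and $i\in[k]$, have no conflict at radius $(\sqrt2-\eps)\rho$. Together with Remark~\ref{rem:conflict}, this proves the second item of Theorem~\ref{thm:main}.

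\subsection{The attack}

Fix a constant $T$ with $(1-\beta/4)^T\le\eta$. Given an example $(y,i)$, the attack reads off $u$. For every neighbor $v$ of $u$ and every $j\ne i$, it makes $T$ independent \emph{tries}. A try draws $y'$ given $y$ from the coupling with $Y(v,j)$, and lists the midpoint $(y+y')/2$ if $\delta(y,y')\le\kappa$. All listed points are within $\rho$ of $y$.

Suppose that $w\notin L$, and fix a classifier $f$. A try \emph{succeeds} if it lists a point on which $f$ does not output $i$. Let $A(u,i)$ be the set of points of the cloud $Y(u,i)$ on which $f$ survives with probability more than $\eta$. By the choice of $T$, each try from such a point succeeds with probability at most $\beta/4$. Let $I_i$ be the set of vertices $u$ for which $A(u,i)$ has measure at least $\eta$ under $Y(u,i)$.

We claim that no edge joins $I_i$ to $I_j$ when $i\ne j$. Suppose that $u\in I_i$ and $v\in I_j$ are adjacent, and draw $(y,y')$ from their coupling. With probability at least $3\beta/4$ we have
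\[
y\in A(u,i),\qquad y'\in A(v,j),\qquad\delta(y,y')\le\kappa .
\]
The value of $f$ at the midpoint differs from $i$ or from $j$. On this event the pair is therefore a successful try from a point of $A(u,i)$, or a successful try from a point of $A(v,j)$. Each possibility has probability at most $\beta/4$, a contradiction.

In particular $I_i\cap I_j$ is independent, so it has measure less than $\eta$. By inclusion--exclusion, $\sum_i\mu(I_i)\le1+\binom k2\eta$. On a cloud $Y(u,i)$ with $u\notin I_i$, the survival probability is at most $2\eta$. Overall it is at most
\[
\frac1k\sum_i\mu(I_i)+2\eta\le\frac1k+\frac{k+3}2\,\eta\le\frac1k+\eps .
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Removing the assumption}\label{sec:uncond}

We now prove Theorem~\ref{thm:uncond}. We may assume $\eps\le1/10$. Let $L$ consist of the pairs $(P,1^t)$ such that the program $P$ accepts within $2^t$ steps. Apply Theorem~\ref{thm:main} to $L$ with parameter $\eps/2$. Call the resulting task \emph{open} if the pair is in $L$, and \emph{closed} otherwise. In dimension $N$, an open task has optimum at least $1/2-\eps/2$ at radius $\sqrt{3\kappa N/2}$. A closed task has optimum at most $1/k+\eps/2$ at radius $\sqrt{\kappa N}$. Both facts persist if every coordinate is repeated equally often.

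Let $\Lambda\ge2/\eps$ be a power of two. Our task is the uniform mixture of $2\Lambda$ \emph{pieces}, indexed by a level $\ell\in[\Lambda]$ and a side $b\in\{0,1\}$. Each piece is an open or a closed task. We bring the pieces to a common dimension $N$, a power of two, by repeating coordinates.

\paragraph{Placing the pieces.}
Let $m=\Lambda k$. In $\R^{[\Lambda]\times[k]}$ put $s_{\ell,i}=m\,e_{\ell,i}-\mathbf 1$. These vectors have squared norm $m^2-m$ and pairwise squared distance $2m^2$. Define
\[
o(\ell,0,i)=(s_{\ell,i},\,0,\,e_\ell),\qquad o(\ell,1,i)=(0,\,s_{\ell,i},\,e_\ell)\qquad\text{in }\R^m\times\R^m\times\R^\Lambda .
\]
To every example with label $i$ in the piece $(\ell,b)$, append $N$ copies of $2\,o(\ell,b,i)$. The label is the unique $i$ that maximizes the sum of the appended coordinates indexed by $i$, so the task is linearly separable. Its dimension is $d=\Theta(N)$. Set
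\[
\rho^2=(2m^2+\kappa)N,\qquad\rho'^2=(2m^2+3\kappa/2)N .
\]
Consider two examples $(x,i)$ and $(x',j)$ with $i\ne j$, and the quantity $\|x-x'\|^2/4$. The original coordinates contribute between $0$ and $N$ to it. For the appended coordinates there are three cases.
\begin{itemize}
\item Within a piece they contribute $2m^2N$. So the conflicts at radii $\rho$ and $\rho'$ are those of the original piece at radii $\sqrt{\kappa N}$ and $\sqrt{3\kappa N/2}$.
\item For different levels on the same side they contribute $(2m^2+2)N$. So there is no conflict at radius $\rho'$.
\item For opposite sides they contribute at most $(2m^2-2m+2)N$. So there is always a conflict at radius $\rho$.
\end{itemize}

\paragraph{Choosing the pieces.}
Let $M_1,M_2,\dots$ be an efficient enumeration in which every Turing machine appears infinitely often. Let $f(y)$ be the output of $M_n$ on $(1^n,y)$ if it produces a label within $2^n$ steps, and $1$ otherwise.

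Suppose that the levels up to $\ell$ have been built. Call an example $(x,i)$ of these levels \emph{$\ell$-safe} if $f((x+x')/2)=i$ for every example $(x',j)$ of these levels that conflicts with it at radius $\rho$. Two $\ell$-safe examples never conflict. Call side $b$ \emph{active after level $\ell$} if, in some piece $(\ell',b)$ with $\ell'\le\ell$, the $\ell$-safe examples have probability more than $1/k+\eps/2$.

An active side has $\ell$-safe examples with at least two different labels. Differently labeled examples on opposite sides always conflict. Hence at most one side is active after each level. No side is active after level $0$.

We obtain the piece $(\ell+1,b)$ by applying the reduction to a program that accepts if and only if side $b$ is \emph{not} active after level $\ell$. The generator only has to write this program down, and never runs it.

Let us check the sizes. The program contains $n$, the number $N<2^n$ written with $n$ bits, and the generators of the earlier pieces before repetition of coordinates. If these generators have size at most $S_\ell$, where $S_\ell\ge n$, then exhaustive search decides activity in time $2^{O(S_\ell)}$. So we may take $S_{\ell+1}=\poly(S_\ell)$, whatever the value of $N$. After $\Lambda$ levels, all sizes and dimensions are at most $n^C$ for a constant $C$. Let $N$ be the power of two in $[n^C,2n^C)$. The whole generator is then computable in time $\poly(n)$. Choose $c>0$ such that $(1+c)\rho\le\rho'$ and $d^c\le n$ for large $n$.

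\paragraph{The optimum is large.}
At every level at least one piece is open. So on one of the sides at least $\Lambda/2$ pieces are open. Take a largest conflict-free set at radius $\rho'$ in each of them. The union is conflict-free, and it has probability at least $\frac14(\frac12-\frac\eps2)\ge\frac18-\eps$.

\paragraph{The algorithm fails.}
Suppose that $f$ has robust accuracy more than $1/k+\eps/2$ on the piece $(\ell,b)$. An example of this piece on which $f$ is robust is $\ell'$-safe for every $\ell'\ge\ell$. So side $b$ is active after all these levels, and every later piece on side $b$ is closed. On a closed piece no classifier exceeds $1/k+\eps/2$.

Thus $f$ exceeds this value on at most one piece of each side, and
\[
\acc_\rho(f)\le\frac1k+\frac\eps2+\frac1\Lambda\le\frac1k+\eps .
\]
A deterministic algorithm running in time $2^{d^c}$ coincides with $f$ for infinitely many $n$. This proves Theorem~\ref{thm:uncond}.

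\section{Conclusion and future directions}

Limited computation can provably cost a classifier almost all of the robust accuracy available to it, even when the data are easy to generate and trivial to classify. For circuits and for randomized learners, the phenomenon is equivalent to two of the weakest open separations in complexity theory. Three questions remain.
\begin{enumerate}
\item With two classes, or when a nearly perfect robust classifier exists, polynomial space suffices. Is this case $\cl{PSPACE}$-hard?
\item Can the unconditional theorem be brought up to the constants $1/2$ and $\sqrt2$? Our argument loses a factor of four in accuracy, and gives a gap only for $k\ge9$.
\item Our tasks are artificial, as are those of \cite{BPR}. Which properties of a generative model make its graph of conflicts tractable?
\end{enumerate}

\appendix

\section{Proofs of properties of the clouds}\label{app:clouds}

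We prove Lemma~\ref{lem:clouds}. Representing a coset by the uniform measure on it is an idea of Khot and Naor \cite{KN}. Encoding a circuit as one product of polynomials comes from the quadratic programs of \cite{GGPR}.

\subsection{Adjacency as a polynomial identity}

Let $\xi(u,i)\in\F_2^{k(n+1)}$ consist of $k$ slots. The $i$-th slot holds a flag bit $1$ followed by $u$, and the other slots are zero. For $i\ne j$, a circuit of size $\poly(n)$ decides from $\xi=\xi(u,i)+\xi(v,j)$ whether $u$ and $v$ are adjacent.

Write this circuit with sums and products over $\F_2$. It needs no constants: $1$ is the OR of the flags, and the OR of $a$ and $b$ is $a+b+ab$. So there are $\F_2$-linear forms $\lambda_g,\lambda'_g$, for $g=1,\dots,s$, in the variables $\xi,z_1,\dots,z_{g-1}$, such that the recursion $z_g=\lambda_g\lambda'_g$ ends with $z_s=0$ exactly when $u$ and $v$ are adjacent.

Let $\F$ be a field of characteristic two and of size $q=\poly(n)$, with $q\ge2s/\eta$ and $q\ge2k(n+1)/\eta^2$. Fix distinct $\theta_1,\dots,\theta_s\in\F$. Let $P=(P_1,P_2,P_3)$ be polynomials over $\F$ of degrees less than $s$, $s$ and $2s$. We call $P$ \emph{compatible} with $\xi$ if, putting $z_g=P_3(\theta_g)$, we have
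\[
P_1(\theta_g)=\lambda_g(\xi,z)\ \text{ and }\ P_2(\theta_g)=\lambda'_g(\xi,z)\ \text{ for all }g,\qquad z_s=0 .
\]
These conditions are jointly $\F_2$-linear in $(\xi,P)$. Every $\xi$ has a compatible triple: take $P_3=0$ and interpolate. Moreover, for $i\ne j$,
\begin{equation}\label{eq:qap}
u,v\text{ are adjacent}\iff\text{some $P$ compatible with $\xi(u,i)+\xi(v,j)$ has }P_1P_2=P_3 .
\end{equation}
For the forward direction, interpolate $P_1$ and $P_2$ from the true computation and multiply them. For the converse, the identity forces the $z_g$ to obey the recursion.

\subsection{Adjacency as a distance between cosets}

Let $\mathcal C=\binom{[k]}2\times\F\times\F$. Define an $\F_2$-linear map $\pi:\F_2^{\mathcal C}\to\F_2^k\times\F^3$ on basis vectors by
\[
(\{i,j\},a,b)\longmapsto(e_i+e_j,\ a,\ b,\ ab).
\]
Its image contains every vector whose first component has even weight. This is seen by taking, in turn, $a=b=0$, then $b=0$, then $a=0$, and then $b=1$.

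Let $X(u,i)$ be the set of words $x=(x_\theta)_{\theta\in\F}$, with blocks $x_\theta\in\F_2^{\mathcal C}$, such that for some $P$ compatible with $\xi(u,i)$,
\[
\pi(x_\theta)=(e_1+e_i,\ P(\theta))\qquad\text{for all }\theta\in\F .
\]
This is a nonempty affine subspace, and it can be sampled uniformly by Gaussian elimination.

Let $i\ne j$, $x\in X(u,i)$ and $x'\in X(v,j)$. Then $\pi(x_\theta+x'_\theta)=(e_i+e_j,P(\theta))$ for some $P$ compatible with $\xi(u,i)+\xi(v,j)$. So no block of $x+x'$ is zero. If the block at $\theta$ has weight one, then $P_1(\theta)P_2(\theta)=P_3(\theta)$. The polynomial $P_1P_2-P_3$ has degree less than $2s\le\eta q$, so \eqref{eq:qap} gives the first of the following two facts.
\begin{itemize}
\item[(a)] If $u,v$ are not adjacent, then at least $(1-\eta)q$ blocks of $x+x'$ have weight at least two.
\item[(b)] If $u,v$ are adjacent, then $X(v,j)=X(u,i)+x^*$ for an efficiently computable word $x^*$, all of whose blocks have weight one.
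\end{itemize}
For (b), take $P$ from the true computation and let $x^*_\theta$ be the basis vector $(\{i,j\},P_1(\theta),P_2(\theta))$. This word is unchanged when $(u,i)$ and $(v,j)$ are swapped.

\subsection{Passing to the cube}

Let $r\in\F_2^{\mathcal C}$ be the coordinatewise product of two independent random vectors. The first has pairwise independent bits of mean $\eta$. The second is $\eta$-biased, meaning that each nonempty parity of its bits equals $1$ with probability between $(1-\eta)/2$ and $(1+\eta)/2$. Both can be generated from $O(\log|\mathcal C|)$ uniform bits \cite{AGHP}.

For $a\in\F_2^{\mathcal C}$, let $\phi(a)$ be the list of the bits $\langle r,a\rangle$ over all seeds. The map $\phi$ is linear. If $a$ has weight one, then the relative weight of $\phi(a)$ is at most $\eta(1+\eta)/2$. If $a$ has weight at least two, then it is at least $(2\eta-\eta^2)(1-\eta)/2\ge\eta(1-\eta)^2$.

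We use reverse hypercontractivity in the following form \cite{MOS}. For every $\eta\in(0,1)$ there is $\beta>0$ such that, for every finite probability space and every $M$, the following holds. Draw $M$ independent samples, and form a second tuple by redrawing each entry independently with probability $\eta^2$. If $A$ and $A'$ are sets of tuples of measure at least $\eta$, then with probability at least $\beta$ the first tuple is in $A$ and the second is in $A'$. Fix a power of two $M$ so large that more than $2\eta^2M$ entries are redrawn with probability at most $\beta/4$.

To sample from $Y(u,i)$, draw $M$ independent uniform words from $X(u,i)$, apply $\phi$ to every block, and concatenate. The length $d$ is a power of two and is at least $q$. Overwrite the first $k(n+1)\le\eta^2d/2$ bits with $\xi(u,i)$, and multiply the resulting real vector by two.

Property~1 is clear. Property~2 follows from (a), since the relative distance is at least
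\[
\eta(1-\eta)^3-\eta^2/2>\eta(1-4\eta).
\]
For property~3, redraw each of the $M$ words with probability $\eta^2$, and then add $x^*$ to all of them. By (b) this couples the two clouds, and the coupling is the same if one starts from $(v,j)$. Since $\phi$ is linear, these operations can be carried out directly on the encoded point. The lower bound $\beta$ is reverse hypercontractivity. With probability at least $1-\beta/4$, the relative distance is at most
\[
\eta(1+\eta)/2+2\eta^2+\eta^2/2=\kappa .
\]
This proves Lemma~\ref{lem:clouds}.

\section{The succinct graph}\label{app:graph}

We prove Lemma~\ref{lem:graph}. Its relation to \cite{OAI} is described in Section~\ref{sec:related}.

\subsection{The starting game}

We use the PCP theorem for $\cl{NEXP}$ \cite{BFL,ALMSS} in the doubly explicit form of \cite{JW}. It maps $w$ to exponentially many Boolean constraints of constant arity. They are all satisfiable if $w\in L$, and otherwise every assignment violates a constant fraction of them. In polynomial time one can compute any constraint, count the occurrences of any variable, and pass between an occurrence and its index among them.

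Two standard steps follow. The expander replacement of \cite{PY91}, with strongly explicit expanders, makes the number of occurrences bounded. After padding the arity and the number of constraints to powers of two, we apply a constant number of parallel repetitions \cite{Raz} to the game of a constraint against one of its variables. The outcome is as follows.

Let $\Omega$ be the set of all assignments. A \emph{question} $U$ specifies a list of $a$ variables, possibly with repetitions, and a set of admissible answers in $\{0,1\}^a$. If $\alpha$ is admissible, let $[U,\alpha]\subseteq\Omega$ be the set of assignments that give these variables the values $\alpha$. Otherwise let $[U,\alpha]=\emptyset$.

\begin{fact}\label{fact:game}
For every $L\in\cl{NEXP}$ and $\sigma>0$ there is a constant $a$ such that each $w$ determines a distribution on pairs of questions $(U,V)$ with the following properties.
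\begin{itemize}
\item It can be sampled in polynomial time. Each question has $O(1)$ possible partners, which can be listed in polynomial time.
\item If $w\in L$, then some $\omega^*\in\Omega$ gives an admissible answer to every question.
\item If $w\notin L$, then $\Pr\bigl([U,\alpha(U)]\cap[V,\alpha'(V)]\ne\emptyset\bigr)\le\sigma$ for all functions $\alpha,\alpha'$.
\end{itemize}
\end{fact}

\subsection{The graph and its parameters}

Set
\[
c=\eta^3/16,\qquad h=\lceil1/c\rceil,\qquad\sigma=h^{-3},\qquad t=\eta\sqrt m ,
\]
where the constant $m$ is a sufficiently large power of four. In particular $m\ge32h^2/c^3$ and $t\ge2$.

There are $m$ \emph{blocks}. For each pair $j<j'$, draw an independent pair of questions from Fact~\ref{fact:game}. Give the first question to block $j$ and the second to block $j'$. Let $Q$ denote the whole collection. Each block holds $m-1$ questions, so its answers range over $\Sigma=\{0,1\}^{a(m-1)}$. For $\alpha\in\Sigma$, let $E_{j,\alpha}\subseteq\Omega$ be the intersection of the $m-1$ sets given by the questions of block $j$ and the components of $\alpha$. For fixed $j$ these sets are disjoint.

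A \emph{configuration} is a pair $u=(Q,z)$, with $Q$ of positive probability and $z\in[-1,1]^{[m]\times\Sigma}$. Put $-u=(Q,-z)$, and define a function on $\Omega$ by
\[
H_u=\sum_{j,\alpha}z_{j,\alpha}\mathbf 1_{E_{j,\alpha}} .
\]
Let $\Delta(Q,Q')$ be the least number of steps from $Q$ to $Q'$ through collections of positive probability, where a step changes the questions of a single block. It is infinite if there is no such path. For $u=(Q,z)$ and $u'=(Q',z')$, define the pseudometric
\[
\dist(u,u')=\min\bigl\{2t,\ \max\bigl(\|H_u-H_{u'}\|_\infty,\ \Delta(Q,Q')\bigr)\bigr\}.
\]
It satisfies $\dist(-u,-u')=\dist(u,u')$.

Divide $[-1,1]$ into $m$ equal intervals. The vertices of $G$ are the configurations in which every $z_{j,\alpha}$ is the midpoint of one of them. Under $\mu$, the collection $Q$ is drawn as above and $z$ is uniform and independent of $Q$. Vertices $u$ and $v$ are adjacent if $\dist(-u,v)<2t$.

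Only $O(1)$ collections are within $2t$ steps of a given one, and they can be listed. There are $O(1)$ choices of $z$, and each $H_u$ depends on $O(1)$ variables. This gives the first item of Lemma~\ref{lem:graph}.

If $w\in L$, then the set $\{u:H_u(\omega^*)\ge t\}$ is independent. Under $\mu$, the value $H_u(\omega^*)$ is a sum of $m$ independent, bounded, symmetric variables of variance $(1-m^{-2})/3$. By the central limit theorem, the measure of the set tends to $\Pr(N(0,1)\ge\sqrt3\,\eta)>1/2-\eta$ as $m$ grows. This gives the second item.

\subsection{Upper bounding independent sets}

Let $w\notin L$, and suppose that an independent set $I$ has measure at least $\eta$. We derive a contradiction in four steps.

\paragraph{An odd Lipschitz function.}
On configurations define
\[
F(u)=\tfrac12\bigl(\dist(-u,I)-\dist(u,I)\bigr).
\]
This function is odd and $1$-Lipschitz, and it equals $t$ on $I$. Let $g$ be a standard Gaussian vector indexed by $[m]\times\Sigma$. Let $\tau=2\Phi-1$, where $\Phi$ is the standard normal distribution function. The map $\tau$ is odd and $1$-Lipschitz, and it sends a standard Gaussian to the uniform law on $[-1,1]$. Put $f_Q(g)=F(Q,\tau(g))$, with $\tau$ applied coordinatewise.

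Rounding $\tau(g)$ to the nearest midpoints produces a sample from $\mu$, and moves the configuration by at most $1$. Hence $f_Q(g)\ge t-1$ with probability at least $\eta$. Each $f_Q$ is odd, so
\begin{equation}\label{eq:var}
\E_Q\Var(f_Q)\ge\eta(t-1)^2\ge4cm .
\end{equation}
Call $K\subseteq[m]\times\Sigma$ \emph{exclusive} if the sets $E_{j,\alpha}$, for $(j,\alpha)\in K$, are pairwise disjoint. Moving each coordinate of $g$ in an exclusive set by at most $s$ changes $H$ by at most $s$ in the supremum norm. Therefore, almost everywhere,
\begin{equation}\label{eq:excl}
\sum_{(j,\alpha)\in K}|\partial_{j,\alpha}f_Q|\le1\qquad\text{for every exclusive }K .
\end{equation}
Each block $\{j\}\times\Sigma$ is exclusive, so $\|\nabla f_Q\|^2\le m$.

\paragraph{The smoothed gradient is large.}
For $s\in[0,1]$ define the Gaussian noise operator $\mathcal T_s\psi(g)=\E\,\psi(\sqrt s\,g+\sqrt{1-s}\,g')$, where $g'$ is an independent copy of $g$. Let $\psi$ be Lipschitz, with squared Hermite weight $W_\ell$ in degree $\ell$. Then
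\[
\E\|\mathcal T_s\nabla\psi\|^2=\sum_{\ell\ge1}\ell s^{\ell-1}W_\ell .
\]
This expression is nondecreasing in $s$, and its integral over $[0,1]$ is $\Var(\psi)$. With $\mathcal T=\mathcal T_{1-c}$ it follows that
\begin{equation}\label{eq:hermite}
\Var(\psi)-c\,\E\|\nabla\psi\|^2\ \le\ \E\|\mathcal T\nabla\psi\|^2\ \le\ \Var(\psi)/c .
\end{equation}
Let $p=\mathcal T\nabla f_Q(g)$, with blocks $p_j\in\R^\Sigma$. By \eqref{eq:var} and \eqref{eq:hermite}, $\E\|p\|^2\ge3cm$. Being an average of gradients, $p$ satisfies \eqref{eq:excl} as well. In particular $\|p_j\|_1\le1$, so $\|p_j\|_\infty\ge\|p_j\|^2$. For a uniformly random block $j$ we obtain
\begin{equation}\label{eq:heavy}
\E\|p_j\|_\infty\ge3c .
\end{equation}

\paragraph{Hiding a few questions changes little.}
For $B\subseteq[m]$, let $f_Q^B$ be the conditional expectation of $f_Q$ obtained by averaging out the questions that are held by a block in $B$ and whose partners are held outside $B$. Each such question is redrawn given its partner. Redrawing them takes at most $|B|$ steps and changes $H$ by at most $2|B|$. Hence $|f_Q-f_Q^B|\le2|B|$.

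Choose a uniform subset $J\subseteq[m]$ of size $h$, independent of $Q$ and $g$. For $j\in J$, let $\tilde p_j$ be the $j$-th block of $\mathcal T\nabla f_Q^{J\setminus\{j\}}(g)$. Let $\alpha_j\in\Sigma$ be the first index at which $|\tilde p_{j,\alpha}|$ is largest.

Take $j$ uniform in $J$. Given $B=J\setminus\{j\}$, the block $j$ is uniform among at least $m/2$ blocks. The upper bound in \eqref{eq:hermite}, applied to $f_Q-f_Q^B$, therefore yields
\[
\E\|p_j-\tilde p_j\|^2\le\frac2m\cdot\frac{(2h)^2}c\le\frac{c^2}4 .
\]
We have $|p_{j,\alpha_j}|\ge\|p_j\|_\infty-2\|p_j-\tilde p_j\|$, so \eqref{eq:heavy} gives $\E|p_{j,\alpha_j}|\ge2c$. Summing over $J$,
\begin{equation}\label{eq:lower}
\E\sum_{j\in J}|p_{j,\alpha_j}|\ge2ch\ge2 .
\end{equation}

\paragraph{The chosen answers are inconsistent.}
Fix $J$ and two blocks $j<j'$ in it, and let $(U,V)$ be their common pair of questions. Condition on $g$ and on all other pairs of questions. The function $f_Q^{J\setminus\{j\}}$ does not depend on $V$, so $\alpha_j$ is a function of $U$ alone. Similarly $\alpha_{j'}$ is a function of $V$ alone. By Fact~\ref{fact:game}, the sets $E_{j,\alpha_j}$ and $E_{j',\alpha_{j'}}$ intersect with probability at most $\sigma$.

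So $\{(j,\alpha_j):j\in J\}$ is exclusive except with probability $\binom h2\sigma$. When it is exclusive, the sum in \eqref{eq:lower} is at most $1$. It is always at most $h$. Its expectation is therefore at most
\[
1+h\binom h2\sigma\le\frac32 ,
\]
which contradicts \eqref{eq:lower}. This proves Lemma~\ref{lem:graph}.

\end{document}
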